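# Sufficiency of the Maximum Principle below the Best-Glide Lift for Simplified Longitudinal Flight in an Exponential Atmosphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuation methods for launch vehicles start from a simplified problem: maximize the final speed in an exponential atmosphere with a parabolic drag polar, neglecting gravity, thrust and the curvature of the planet. Consider an extremal that lies in a vertical plane, is never vertical, and has a positive range multiplier. We prove that if its lift coefficient stays below the best-glide value, it is the unique optimum among all three-dimensional trajectories and has no conjugate point. Range and altitude variation are unrestricted. For constant-speed flight with gravity, the same lift bound implies optimality among forward flights in the plane, and it cannot be raised, except possibly at one speed. We deduce that continuation from a closed-form guess reaches the global optimum of the simplified problem on explicit unbounded families of missions. With bounded lift and path length, this persists for the complete dynamics if the launch speed and the planetary radius are large enough.

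## 1. Introduction

Steering a lifting vehicle to a given position and heading with the least loss of speed is a basic problem of atmospheric guidance. It is not convex: climbing reduces drag, but lengthens the path and makes turning harder. An onboard method should be fast, and one would like to know that it returns the best trajectory.

*Analytical solutions* are available under simplifications. Contensou [7] and Busemann, Vinh and Kelley [6] studied the extremals with free range, and [6] treats a slightly constrained range approximately. The guidance laws of Lin and Tsai [10] and of Bonalli, Hérissé and Trélat [3] freeze the aerodynamic coefficients and stay near the line of sight.

*Indirect methods* remove these approximations by solving the equations of the Pontryagin Maximum Principle (PMP). In [3] an analytical law initializes a shooting method on a simplified problem, and continuation then deforms the dynamics and the target; see also [2, 4]. General convergence results for continuation assume that no conjugate point is met [14]. Even then, the computed extremal need not be globally optimal.

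*Global optimality* is better understood at constant density, where the simplified problem is the length-penalized elastica. Miura and Wheeler [12] proved minimality for a large class of planar elasticae with monotone curvature, and [5] has a related result for cuspless sub-Riemannian geodesics. Both rely on explicit integration by elliptic functions. We know of no such integration, and of no earlier global sufficiency theorem, for the simplified problem with exponential density and prescribed range.

Here we show that the PMP becomes sufficient below the *best-glide* lift coefficient, the one that maximizes the lift-to-drag ratio. Theorem 1 concerns forward flight in a vertical plane, without gravity or at constant speed. Theorem 2 allows all three-dimensional competitors, without gravity and for a positive range multiplier. Theorem 3 proves convergence of continuation for the simplified problem on explicit sets of missions, and Theorem 4 is a perturbative extension to the complete dynamics.

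The main idea is to interpolate between two trajectories by a conformal map of the region they enclose. It is inspired by the convexity of integral means of analytic functions [8] and of the length of harmonic level curves [1, 9, 11]. We show that a similar inequality holds for a cost coupling density and curvature.

Section 2 sets up the models. Section 3 proves global optimality. Section 4 treats continuation, and Section 5 lists what remains open.

## 2. Dynamics, Extremals and Shooting Map

### 2.1 Physical Model

In the simplified problem of [3], a normalized lift coefficient $u$ produces the path curvature $c_mu$, while $\ln v$ decreases at the rate $d+\eta c_mu^2$ per unit length. Both $c_m$ and $d$ are proportional to the air density, whose scale height is $h_r$. The lift-to-drag ratio has its maximum $\Lambda$ at the constant $u_*=\sqrt{d/(\eta c_m)}$.

We take the planet to be flat, measure lengths in units of $h_r$, and measure lift in units of $u_*$. We choose the origin of the altitude $z$ so that $\rho:=h_rc_mu_*=e^{-z}$. Let $X\in\mathbb R^3$ be the position, $T$ the unit tangent and $s$ the arclength. The problem becomes

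$$
\textbf{(P)}\qquad \min\ J=\int_0^L\rho\,(1+|\mathbf u|^2)\,ds,\qquad X'=T,\quad T'=\rho\,\mathbf u,\quad \mathbf u\perp T .
$$

The values of $X$ and $T$ are prescribed at both ends, $L$ is free, and controls are measurable and bounded. The final speed is $v_0e^{-J/(2\Lambda)}$.

For $G\ge0$ we also consider forward flight in a vertical plane:

$$
\textbf{(P}_G\textbf{)}\qquad \min J,\qquad x'=\cos\gamma,\quad z'=\sin\gamma,\quad \gamma'=\rho u-G\cos\gamma,\quad |\gamma|<\frac\pi2 .
$$

For $G=0$ this is a restriction of (P). For $G=gh_r/v^2$ it minimizes the work of a tangential thrust that holds the speed at $v$, with constant mass and gravity $g$.

A *mission* is a tuple $\mu=(z_0,\gamma_0,z_1,\gamma_1,R)$ of end altitudes, end angles and range $R>0$. We write $\rho_i=e^{-z_i}$.

### 2.2 Maximum Principle

There are no abnormal extremals, by the argument of [3, Proposition 1]. If the cost multiplier vanishes, so does the adjoint of the heading. Its differential equation and $H=0$ then force the adjoint $p$ of the position to vanish.

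For (P$_G$) the adjoint of $\gamma$ is $2u$. Set

$$
T=(\cos\gamma,\sin\gamma),\quad N=(-\sin\gamma,\cos\gamma),\quad \kappa=\gamma',\quad A=\rho(1-u^2),\quad B=-2u'.
$$

The adjoint equations and $H=0$ read

$$
p=AT+BN+2Gu\,e_x,\qquad p'=-A\,e_z. \tag{1}
$$

In particular the range multiplier $p_x$ is constant. Eliminating $p$ gives the equivalent equation

$$
2u''=(\cos\gamma+\kappa)A+GB\sin\gamma. \tag{2}
$$

For (P), with $A=\rho(1-|\mathbf u|^2)$, one finds

$$
p\cdot T=A,\qquad p'=-A\,e_z,\qquad 2\mathbf u'=-p+(A-2\rho|\mathbf u|^2)T. \tag{3}
$$

Extremals are analytic, and those of (P$_0$) are extremals of (P). We call an extremal of (P$_G$) *subcritical* if $|u|<1$ on $[0,L]$, that is, if $A>0$.

**Lemma 1.** *In either problem, if an extremal is optimal on $[0,L+\varepsilon]$ for some $\varepsilon>0$, its restriction to $[0,L]$ is the only optimum for its end data.*

*Proof.* Any such optimum, followed by the remaining arc, is optimal and hence extremal. It shares an arc with the given extremal, and an arc determines the adjoint by (1) or (3). The two therefore agree backwards. Having equal costs, they have equal lengths. ∎

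### 2.3 Shooting and Continuation

Integrating (2) from $x(0)=0$ defines the shooting map

$$
\Psi(z_0,\gamma_0,u(0),u'(0),L)=(z_0,\gamma_0,z(L),\gamma(L),x(L)).
$$

A conjugate point is a length $L>0$ at which $D\Psi$ is singular. The definition for (P) is analogous. Continuation lifts a path of missions through $\Psi$. If the lift is compact and $D\Psi$ is invertible along it, Newton's method follows it in finitely many sufficiently small parameter steps.

## 3. Global Optimality of Subcritical Extremals

### 3.1 Absence of Conjugate Points

For a planar curve with any parameter, put $\ell=\rho|\dot X|$ and $k=\dot\gamma+G\dot x$. Its control is $k/\ell$, and its cost is $\int(\ell+k^2/\ell)$.

**Proposition 1.** *A subcritical extremal of* (P$_G$) *has no conjugate point.*

*Proof.* Consider $X+\varepsilon\varphi N$, with $\varphi=\varphi'=0$ at both ends. Its abscissa is affine in $\varepsilon$. Up to $O(\varepsilon^3)$, its angle is $\gamma+\varepsilon\varphi'+\varepsilon^2\kappa\varphi\varphi'$, and

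$$
\ell_\varepsilon=\rho\Big[1-\varepsilon(\cos\gamma+\kappa)\varphi+\frac{\varepsilon^2}2\big(\varphi'^2+(\cos^2\gamma+2\kappa\cos\gamma)\varphi^2\big)\Big].
$$

With $u$ the unperturbed control, write $k_\varepsilon-u\ell_\varepsilon=\varepsilon\mathcal D\varphi+O(\varepsilon^2)$ and use

$$
\ell+k^2/\ell=(1-u^2)\ell+2uk+(k-u\ell)^2/\ell.
$$

After one integration by parts, the coefficient of $\varepsilon^2$ in the cost is

$$
Q(\varphi)=\int_0^L\Big[\frac{(\mathcal D\varphi)^2}{\rho}+\frac A2\big(\varphi'^2+(\cos^2\gamma+2\kappa\cos\gamma)\varphi^2\big)+\kappa B\varphi\varphi'\Big]ds .
$$

The extremal equations give

$$
\begin{aligned}
A'&=\rho uB-A\sin\gamma,\\
B'&=-(\cos\gamma+\kappa)A-GB\sin\gamma,\\
\kappa'&=(G\kappa-\rho u)\sin\gamma-\rho B/2.
\end{aligned}
$$

Hence $M=\kappa B+A\sin\gamma$ satisfies $M'=-\rho B^2/2-(\kappa^2+\sin^2\gamma)A$. Subtracting $(M\varphi^2/2)'$ from the integrand yields

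$$
Q(\varphi)=\int_0^L\Big[\frac{(\mathcal D\varphi)^2}{\rho}+\frac A2(\varphi'-\varphi\sin\gamma)^2+\frac A2(\cos\gamma+\kappa)^2\varphi^2+\frac{\rho B^2}4\varphi^2\Big]ds. \tag{4}
$$

A vector in $\ker D\Psi$ produces a displacement $\tau T+\varphi N$, with $\tau'=\kappa\varphi$ and $\tau(0)=0$. Its normal component solves the Jacobi equation, with $\varphi=\varphi'=0$ at both ends, so $Q(\varphi)=0$. Since $A>0$, (4) gives $\varphi'=\varphi\sin\gamma$, and thus $\varphi=\tau=0$. The variations of $u$ and $L$ then vanish too. The same applies to every subarc. ∎

### 3.2 Conformal Interpolation

For $\ell\ge0$ define

$$
F(\ell,k)=\max_{|a|\le1}\big\{(1-a^2)\ell+2ak\big\},\qquad \tilde J=\int F(\ell,k). \tag{5}
$$

The function $F$ is convex, Lipschitz, positively homogeneous and nondecreasing in $\ell$. It equals $\ell+k^2/\ell$ when $|k|<\ell$, and $2|k|$ otherwise. So $\tilde J\le J$, with equality on subcritical extremals.

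**Proposition 2.** *Let $\bar\Gamma$ be a subcritical extremal of* (P$_G$). *Let $\Gamma$ be the graph of a function analytic on $[0,R]$, with the same mission. Then $\tilde J(\Gamma)\ge J(\bar\Gamma)$.*

*Proof.* Two distinct analytic graphs meet finitely many times. Let $a<b$ be consecutive abscissae of intersection, and let $u_a,u_b$ be the extremal controls there. For an arc joining these two points, with end angles $\gamma_a,\gamma_b$, put

$$
W=\tilde J+2u_a\gamma_a-2u_b\gamma_b .
$$

It suffices to prove $W(\Gamma)\ge W(\bar\Gamma)$ on each such interval, because the angle terms cancel in the sum.

*Step 1: the interpolating curves.* Identify $(x,z)$ with $x+iz$. The two arcs bound a Jordan domain. Let $f$ map the strip $\{\theta+it:0<t<1\}$ conformally onto it, sending $\theta=-\infty$ and $\theta=+\infty$ to the left and right intersection points. By the theorems of Carathéodory and Schwarz [13], $f$ extends to a homeomorphism of the closures, and analytically across both boundary lines with $f'\ne0$.

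The bounded harmonic function $x=\operatorname{Re}f$ increases along both boundary lines. Applying the maximum principle to its horizontal increments gives $\operatorname{Re}f'\ge0$, and then $\operatorname{Re}f'>0$. So $\gamma=\arg f'$ is bounded and harmonic. It is the path angle of the curve $\Gamma_t=f(\cdot+it)$. The curves $\Gamma_0$ and $\Gamma_1$ are the lower and upper arcs. Write $W(t)=W(\Gamma_t)$.

*Step 2: convexity.* A bounded harmonic function $h$ on the strip, continuous up to both lines, satisfies $h_t=K_t*h_0+K_{1-t}*h_1$. Here $h_t=h(\cdot+it)$ and

$$
K_t(\theta)=\frac{\sin\pi t}{2(\cosh\pi\theta-\cos\pi t)}>0,\qquad \int_{\mathbb R}K_t=1-t .
$$

Apply this to $\gamma+Gx$ and to $e^{if}$, and differentiate in $\theta$. The boundary derivatives are integrable, since both arcs have finite length and total curvature. The exponential density law gives $|(e^{if})'|=\rho|f'|=\ell$. Therefore

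$$
k_t=K_t*k_0+K_{1-t}*k_1,\qquad \ell_t\le K_t*\ell_0+K_{1-t}*\ell_1 .
$$

Monotonicity, homogeneity and Jensen's inequality give

$$
F(\ell_t,k_t)\le K_t*F(\ell_0,k_0)+K_{1-t}*F(\ell_1,k_1).
$$

The Poisson formula also shows that the end angles $\gamma_t(\pm\infty)$ are affine in $t$. Integrating in $\theta$, we get

$$
W(t)\le(1-t)W(0)+tW(1). \tag{6}
$$

*Step 3: a uniform estimate near the extremal.* Suppose the extremal is $\Gamma_0$. In the other case, work near the line $t=1$ in the same way. Let $\bar z$ be its graph function. The map $\chi(w)=w+i\bar z(w)$ is biholomorphic on a thin open rectangle that contains $[a,b]$ and is symmetric about the real axis.

By uniform continuity, $\chi^{-1}\circ f$ is defined on some strip $0\le t<\delta$. It is injective there, and real exactly on $t=0$. Reflection therefore extends $f$ to a bounded univalent function on $|t|<\delta$. On $|t|\le\delta/2$, Cauchy's estimate bounds $f'$. Bieberbach's inequality, $|f''/f'|\le4/r$ at the center of a disc of univalence of radius $r$ [13], bounds $f''/f'$ there. Consequently

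$$
\xi:=f(\theta+it)-f(\theta)=O(t),\qquad \nu+i\vartheta:=\log\frac{f'(\theta+it)}{f'(\theta)}=O(t), \tag{7}
$$

uniformly in $\theta$. Moreover $\xi\to0$ at both ends.

*Step 4: stationarity.* Regard $\xi,\nu,\vartheta$ as functions of the extremal arclength, so that $\xi'=(e^{\nu+i\vartheta}-1)T$. Use the extremal control as a test value in (5). This is exact for $t=0$. Integrating $2u\vartheta'$ by parts gives

$$
W(t)-W(0)\ge\int\big[A(e^{\nu-\xi_z}-1)+B\vartheta+2Gu\,\xi_x'\big]ds .
$$

By (1),

$$
0=\int(p\cdot\xi)'ds=\int\big[-A\xi_z+A(e^\nu\cos\vartheta-1)+Be^\nu\sin\vartheta+2Gu\,\xi_x'\big]ds .
$$

By (7), the two integrands differ by $O(t^2)$ uniformly. Together with (6), this gives $t\,(W(1)-W(0))\ge-Ct^2$. Divide by $t$ and let $t\to0$. ∎

### 3.3 The Best-Glide Threshold

**Theorem 1.**

(i) *For every $G\ge0$, every subcritical extremal of* (P$_G$) *is the unique global optimum of* (P$_G$) *for its mission.*

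(ii) *If $G>0$ and $G\ne1$, then for every $\varepsilon>0$ some extremal of* (P$_G$) *with $|u|<1+\varepsilon$ is not optimal.*

*Proof.* (i) A competitor is the graph of a function in $W^{2,\infty}(0,R)$. It is a $W^{2,2}$ limit of polynomials with the same end values and slopes, and their costs converge to its cost. Proposition 2 gives optimality. A short extension of the extremal is still subcritical, so Lemma 1 gives uniqueness.

(ii) Put $\sigma=u-1$. Every trajectory satisfies

$$
J=2(\gamma_1-\gamma_0+GR)+\int\rho\,\sigma^2ds .
$$

For $\sigma=0$, the quantity $I=\big(\cos\gamma-\frac{\rho}{1+G}\big)e^{-Gz}$ is conserved. Its levels $0<I<\max I$ are closed orbits in the $(z,\gamma)$ plane, around the equilibrium $\rho=G$, $\gamma=0$. Let $\Pi(I)$ be their period in $x$. At the equilibrium, $\Pi\to2\pi/\sqrt G$.

As $I\to0$, the rate $d\gamma/dx=\rho/\cos\gamma-G$ tends to $1$ on the lower turn and to $-G$ on the upper turn. The portions where $\cos\gamma<\delta$ have range $O(\delta)$, since $\cos\gamma$ is a sum of two positive exponentials in $z$. So $\Pi\to\pi(1+1/G)$. The two limits differ when $G\ne1$, so we can fix an orbit $\mathcal O=\{I=I_0\}$ with $\Pi'(I_0)\ne0$. On an annulus around it there is an angle $\phi$ such that

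$$
\frac{dI}{dx}=-\sigma\rho e^{-Gz}\tan\gamma,\qquad \frac{d\phi}{dx}=\frac{2\pi}{\Pi(I)}+O(\sigma).
$$

Fix an initial point on $\mathcal O$ and a large range $R$. Apply $\sigma=-\beta\tan\gamma$ over the first period $\Pi(I_0)$, where $|\beta|\le C_0/R$. This shifts $I$ by $c\beta+O(\beta^2)$, with $c>0$. Then take $\sigma=0$ until the last period. There, restore $I=I_0$ by the same feedback, with a gain $O(\beta)$ given continuously by the implicit function theorem.

The final angle shifts by $c'\beta R+O(1/R)$, with $c'\neq0$. For $C_0$ large, every point of $\mathcal O$ is therefore reached with

$$
\int\rho\,\sigma^2ds\le C/R^2. \tag{8}
$$

Now suppose that all extremals with $|u|<1+\varepsilon$ are optimal. By Lemma 1, $\Psi$ is injective on the open set $\mathcal U$ of their shooting data. By invariance of domain, it is a homeomorphism onto an open set.

An extremal in $\mathcal U$ that solves one of the missions above satisfies (8). By the Cauchy–Schwarz inequality, $I$ varies by $O(R^{-1/2})$, so the extremal stays in the annulus. Equation (2) and the bound on $u$ bound $u'$ independently of $R$. Then (8) gives $|\sigma|\le\min(\varepsilon,1)/2$ for large $R$. For such a fixed $R$, these extremals lie in a compact subset of $\mathcal U$.

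Start from the extremal $u\equiv1$ and move the target once around $\mathcal O$. By openness and compactness this loop of missions lifts to $\mathcal U$, and by injectivity the lift is closed. But the total increment of $\phi$ along the extremal varies continuously, and changes by $2\pi$ around the loop. This is a contradiction. ∎

### 3.4 Three-Dimensional Competitors

From now on $G=0$. We will straighten the ground track of a spatial competitor, and then remove the excess range this creates.

A *profile* is a pair $(\ell,\gamma)$ on $[0,1]$, with $\ell\ge0$ integrable and $\gamma$ absolutely continuous with values in $[-\pi/2,\pi/2]$, such that

$$
\rho(\tau):=\rho_0-\int_0^\tau\ell\sin\gamma>0 .
$$

Its altitude is $-\ln\rho$, its range is $\int\ell\cos\gamma/\rho$, and its cost is $\tilde J=\int F(\ell,\dot\gamma)$. Turning on the spot is allowed, at cost 2 per radian.

**Lemma 2.** *Suppose two profiles have the same end altitudes and angles, and costs less than $c$. Then every range between theirs is attained by a profile with these end altitudes and angles and cost less than $c$.*

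*Proof.* We join the two profiles through profiles of cost less than $c$, with continuously varying range. Reversing direction if necessary, assume $\rho_0\ge\rho_1$.

For either profile, let $\rho^\flat(\tau)=\max\{\rho_1,\min_{[0,\tau]}\rho\}$. This function is absolutely continuous and nonincreasing, and $\dot\rho^\flat=\dot\rho$ almost everywhere on $E=\{\dot\rho^\flat<0\}$. Decrease $\ell$ linearly to zero outside $E$, keeping $\gamma$ fixed. The density moves linearly to $\rho^\flat$, and the cost does not increase.

We now have two monotone profiles $(\ell^j,\gamma^j)$, $j=0,1$, with $\ell^j=0$ wherever $\dot\rho^j=0$. The set $\{(\tau,\tau'):\rho^0(\tau)=\rho^1(\tau')\}$ is an ordered union of possibly degenerate rectangles. Their diagonals form a monotone Lipschitz curve, parametrized by $(\tau+\tau')/2$. Reparametrizing along it preserves costs and ranges, and gives both profiles the same function $\rho$.

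For $r\in[0,1]$ put $\gamma^r=(1-r)\gamma^0+r\gamma^1$. Let $\ell^r=|\dot\rho|/\sin\gamma^r$ where $\dot\rho<0$, and $\ell^r=0$ elsewhere. Since $1/\sin$ is convex on $(0,\pi/2]$, we have $\ell^r\le(1-r)\ell^0+r\ell^1$. So the cost stays below $c$. The range is continuous in $r$ by dominated convergence. ∎

**Proposition 3.** *Consider a subcritical extremal of* (P$_0$) *with $p_x>0$, cost $\bar J$ and range $R$. Every profile with the same end altitudes and angles and range at least $R$ has $\tilde J\ge\bar J$.*

*Proof.* By Proposition 1, nearby missions are solved by a smooth family of subcritical extremals. By the first variation formula, their cost has derivative $p_x>0$ in the range. So some profile with the same end altitudes and angles has range less than $R$ and cost less than $\bar J$.

If the statement failed, Lemma 2 would then give such a profile with range exactly $R$ and $\tilde J<\bar J$. Approximate it in $L^1\times W^{1,1}$ by polynomials $\ell_n>0$ and $\gamma_n$, with $|\gamma_n|<\pi/2$. These define analytic graphs whose missions and costs converge. By Proposition 2, each costs at least as much as the nearby extremal with its mission. In the limit $\tilde J\ge\bar J$, a contradiction. ∎

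**Theorem 2.** *A subcritical extremal of* (P$_0$) *with $p_x>0$ is the unique global optimum of the three-dimensional problem* (P), *and has no conjugate point in* (P). *The condition $p_x>0$ holds whenever a subcritical extremal of* (P$_0$) *is level at some point.*

*Proof.* For a competitor in (P), set $\gamma=\arcsin(T\cdot e_z)$ and $\ell=\rho$ per unit arclength. Latitude is 1-Lipschitz on the sphere, so $|\gamma'|\le|T'|$. We obtain a profile with the same altitudes and with $\tilde J\le J$. Its range is the length of the ground track, which is at least $R$. Proposition 3 gives optimality, and Lemma 1 gives uniqueness.

By reflection symmetry, the linearization of (3) splits into a longitudinal part, covered by Proposition 1, and a lateral part. Set

$$
\mathcal Lj=-2(j'/\rho)'+(A-2\rho u^2)j.
$$

Equation (3) says that $\mathcal LT=p$. Thus $\mathcal L\cos\gamma=p_x$, and $\mathcal Lj$ is constant for the lateral variation $j$ of $T$. Fixed end data mean $j(0)=j(L)=0$ and $\int j\,ds=0$. Jacobi's substitution gives

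$$
0=\int j\,\mathcal Lj\,ds=\int\Big[\frac{2\cos^2\gamma}{\rho}\Big(\Big(\frac j{\cos\gamma}\Big)'\Big)^2+\frac{p_xj^2}{\cos\gamma}\Big]ds,
$$

so $j=0$. Finally, at a level point (1) gives $p_x=A>0$. ∎

## 4. Convergence of the Continuation Method

### 4.1 Continuation on the Mission

Let $\mathcal E$ be the open set of shooting data of subcritical extremals with $p_x>0$, and let $\mathcal S=\Psi(\mathcal E)$. By Proposition 1 and Theorem 2, $\mathcal S$ is open and $\Psi:\mathcal E\to\mathcal S$ is an analytic diffeomorphism. It remains to recognize missions of $\mathcal S$ without solving them.

Call a mission *lofted* if $0\le\gamma_0<\pi/2$ and $-\pi/2<\gamma_1\le0$.

**Lemma 3.** *Suppose lofted missions in $\mathcal S$ converge to a lofted mission $\mu$. Then a subsequence of their shooting data converges. The limit is a planar extremal of* (P) *that solves $\mu$, with*

$$
|\gamma|\le\pi/2,\qquad |u|\le1,\qquad J\le\rho_0+\rho_1+4\pi .
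$$

*Either $p\equiv0$, or $A>0$ on $(0,L)$. If $\mu\notin\mathcal S$, then $A(0)A(L)=0$.*

*Proof.* Consider the profile that climbs vertically to density $\varepsilon$, flies level over the range, and descends vertically, making all turns on the spot. It costs at most $\rho_0+\rho_1+4\pi+\varepsilon R$. Proposition 3 gives the bound on $J$. Since $|\rho'|\le\rho$, we also have $\rho\le\rho_0+J$.

Suppose the lengths tend to infinity. Then $\min\rho\le J/L\to0$, so the highest point is interior and level. On an adjacent arc of length $2R+1$ we have $|\gamma'|\le e^{2R+1}\min\rho\to0$. The range of that arc tends to $2R+1$, which is impossible. So the lengths are bounded, and they are at least the ranges. By (2), $u''$ is bounded, and since $|u|\le1$, so is $u'$. This proves compactness.

If the limit has $A=0$ at an interior point, then $|u|$ is maximal there, so $B=0$ and $p=0$. The linear equation $p'=-(p\cdot T)e_z$ gives $p\equiv0$.

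Suppose now that $A(0)A(L)>0$. Then $A>0$ throughout. A lofted mission forces a level point, so $p_x>0$. At an interior point with $|\gamma|=\pi/2$ we would have $u=0$ and $p_x=2u'\sin\gamma$. Then $\gamma''=\rho u'$ would have the sign of $\gamma$, contradicting the maximality of $|\gamma|$. Hence $\mu\in\mathcal S$. ∎

Define

$$
m=\min_{i=0,1}\big(\sqrt{\rho_i}-\sqrt{1-\cos\gamma_i}\big),
$$

and consider two families of lofted missions:

$$
\textbf{(a)}\quad \gamma_0=\gamma_1=0,\quad R>\frac{\sqrt{6|\rho_0-\rho_1|}}{\min(\rho_0,\rho_1)};\qquad\qquad
\textbf{(b)}\quad m>0,\quad R>\frac{\rho_0+\rho_1+4\pi}{m^2}.
$$

**Lemma 4.** *If the limit $\mu$ in Lemma 3 satisfies* (a) *or* (b), *then $\mu\in\mathcal S$.*

*Proof.* Suppose not, so that $A(0)A(L)=0$.

(a) Here $A(0)=A(L)=p_x$, so $p_x=0$ and $|u|=1$ at both ends. We have $p\not\equiv0$, since otherwise $\gamma$ would be strictly monotone. Thus $A=p_z\sin\gamma>0$ on $(0,L)$, and the altitude is monotone. From $p_z'=-p_z\sin\gamma$ we get $|p_z|=\rho/c$ for a constant $c>0$. Therefore

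$$
|\sin\gamma|=c(1-u^2),\qquad \rho\cos\gamma=2c|u'|.
$$

Since $2u'=-p_z\cos\gamma$, the control runs monotonically across $[-1,1]$. It follows that

$$
R=\int\cos\gamma\,ds\le\frac{4c}{\min(\rho_0,\rho_1)},\qquad
|\rho_0-\rho_1|\ge\int\rho\cos\gamma\,|\sin\gamma|\,ds=\frac{8c^2}3 .
$$

This contradicts (a).

(b) Reversing the flight if necessary, assume $A(L)=0$. Let $s_a$ be a highest point and $\rho_a$ the density there. It suffices to prove $\rho_a\ge m^2$, because then $R\le J/\rho_a$ contradicts (b). This is clear if $s_a$ is an endpoint, so assume it is interior.

We claim that $\gamma\le0$, $u\le0$ and $A\le\rho_a$ on $[s_a,L]$. If $p\equiv0$, then $u\equiv-1$ because $\gamma_1\le\gamma_0$, and the claim holds.

Otherwise $p_x=A(s_a)\in(0,\rho_a]$, and $A(L)=0$ forces $p_z(L)>0$. As $p_z$ decreases, it is positive throughout. Wherever $\gamma\le0$ we then have

$$
2u'=p_x\sin\gamma-p_z\cos\gamma<0.
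$$

Starting from $\gamma(s_a)=0$ and $u(s_a)\le0$, both $u$ and $\gamma$ therefore decrease up to $L$. On this arc $A=p_x\cos\gamma+p_z\sin\gamma\le\rho_a$, which proves the claim.

It follows that $-u\ge\sqrt{1-\rho_a/\rho}\ge1-\sqrt{\rho_a/\rho}$ on $[s_a,L]$. Since $d(1-\cos\gamma)=-u\,d\rho$,

$$
1-\cos\gamma_1\ge\int_{\rho_a}^{\rho_1}\Big(1-\sqrt{\rho_a/\rho}\Big)d\rho=\big(\sqrt{\rho_1}-\sqrt{\rho_a}\big)^2 .
$$

Hence $\sqrt{\rho_a}\ge m$. ∎

For a target mission satisfying (a) or (b), we use the following algorithm.

1. For a small length $L$, solve $z(L)=z_0$, $\gamma(L)=0$ with $\gamma(0)=0$, starting from the guess $u(0)=\rho_0L^2/24$, $u'(0)=-\rho_0L/4$.
2. Continue the range to $R$.
3. Continue the final altitude linearly from $z_0$ to $z_1$.
4. Continue the end angles linearly from $(0,0)$ to $(\gamma_0,\gamma_1)$.

**Theorem 3.**

(i) *If a continuous path of lofted missions starts in $\mathcal S$ and leaves it, then $\max\{|u(0)|,|u(L)|\}$ tends to 1 as the first exit is approached.*

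(ii) *Every lofted mission satisfying* (a) *or* (b) *belongs to $\mathcal S$. For sufficiently small initial length and continuation steps, the algorithm converges. Each extremal it follows is the unique global optimum of* (P) *for its mission.*

*Proof.* Part (i) follows from Lemma 3.

For step 1, put $s=L\tau$, $u=L^2\hat u$, $\gamma=L^3\hat\gamma$ and $z=z_0+L^4\hat z$. The rescaled equations are analytic at $L=0$, where they become

$$
\hat z_\tau=\hat\gamma,\qquad \hat\gamma_\tau=\rho_0\hat u,\qquad \hat u_{\tau\tau}=\rho_0/2 .
$$

With $\hat z=\hat\gamma=0$ at $\tau=0,1$, this affine problem is nonsingular, and its solution has $\hat u=\rho_0(1-6\tau+6\tau^2)/24$. For small $L$, Newton's method therefore converges from the stated guess. The resulting extremal is subcritical and starts level, so its mission is in $\mathcal S$.

In step 3 the bound in (a) is nondecreasing, and its final value is less than $R$. For a target in (b), this uses $m^2\le\min(\rho_0,\rho_1)$ and $y+4\pi\ge\sqrt{6y}$ for $y\ge0$. So steps 2 and 3 stay in (a). Step 4 is void for a target in (a). For a target in (b), $m$ decreases to its final value, so step 4 stays in (b).

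By Lemma 4 and the openness of $\mathcal S$, the whole path lies in $\mathcal S$. Its lift by $\Psi^{-1}$ is compact and nonsingular, so Section 2.3 and Theorem 2 apply. ∎

### 4.2 Continuation to the Complete Dynamics

The complete model of [3] includes gravity, thrust, mass variation and a spherical planet of radius $r_T$. It is reached through the parameter $\lambda_1\in[0,1]$ of [3, Section 4.1], and the objective is the final speed. We fix the vehicle and the atmosphere, launch away from the poles, and assume that thrust and mass flow are smooth near the initial time.

Use arclength as the independent variable and local horizontal coordinates. Add $w=\ln(v/v_0)$ and time to the state. The dynamics then depends smoothly on $\lambda_1$ and on $\epsilon=(1/v_0,\,h_r/r_T)$. At $\epsilon=0$ it reduces to (P), with time frozen and $w'=-\rho(1+|\mathbf u|^2)/(2\Lambda)$.

**Theorem 4.** *Let $\mathcal K\subset\mathcal S$ be compact. Impose $|\mathbf u|\le U$ and $L\le\bar L$, where $U>1$ and $\bar L$ exceeds the optimal lengths over $\mathcal K$. There is $\delta>0$ with the following property. If $|\epsilon|<\delta$, $\lambda_1\in[0,1]$, and the three-dimensional end data are within $\delta$ of $\mathcal K$, then the problem has a unique global optimum. This optimum is a nonsingular solution of the shooting equations, and depends smoothly on $\epsilon$, $\lambda_1$ and the data.*

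*Proof.* Given Theorem 2, this is a standard stability argument. By compactness it suffices to work near one mission of $\mathcal K$ and one value of $\lambda_1$.

At $\epsilon=0$ the two added variables decouple, and the Hamiltonian is strongly concave in $\mathbf u$ with an interior maximum. The shooting equations are nonsingular by Theorem 2. The implicit function theorem gives a locally unique smooth branch of admissible extremals.

For small $\epsilon$, admissible trajectories stay in a compact set. So the problem with relaxed (measure-valued) controls has optima, and they satisfy the PMP [15]. Take any sequence of such optima, with $\epsilon\to0$ and data converging to the mission. A subsequence converges to a relaxed trajectory of (P). Comparison with the branch shows that its cost is at most the optimal value $\bar J$.

The dynamics of (P) is affine in the control, and its cost is strictly convex in the control. By Theorem 2, the limit is therefore the subcritical extremal, with its ordinary control. In particular the length constraint is eventually inactive.

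After normalization and a further extraction, the multipliers converge to a nonzero multiplier of this extremal. Since its control is interior, Section 2.2 shows that this multiplier is normal and unique up to scale. Far enough along the sequence, the Hamiltonian thus has a unique, interior maximizer. The optima are then ordinary extremals with shooting data close to the branch, so they lie on it. ∎

In this regime, the continuation in $\lambda_1$ has no turning point and ends at the global optimum.

### 4.3 Test Cases

The data of [3] give $u_*\approx0.39$, with $\rho\approx1.46$ at 3 km and $\rho\approx0.44$ at 12 km. Scenario $S_3$ of [3] joins two level states at 3 km in a common vertical plane. It satisfies (a), as it would at any range, so Theorem 3 solves its simplified, flat-planet version. Level-to-level missions from 3 km to 12 km satisfy (a) at every range beyond 43 km.

Condition (b) is much more conservative. Outside (a) and (b), Theorem 2 can still be checked on a computed extremal. Scenarios $S_1$ and $S_2$ of [3] are not planar, and we make no claim about them.

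## 5. Conclusions and Perspectives

For forward longitudinal flight in an exponential atmosphere, without gravity or at constant speed, an extremal flown below the best-glide lift is globally optimal. Without gravity and with a positive range multiplier, it is also optimal in space. This makes continuation provably convergent on the families (a) and (b).

Three questions remain open. Nonplanar extremals are covered only near planar ones. Gravity together with varying speed is treated only by perturbation, and $\delta$ is not explicit, so we do not claim that Theorem 4 applies at the launch speed used in [3]. Finally, the threshold is proved sharp only for $G>0$, $G\ne1$, and a larger one may hold for (P$_0$).
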